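# Asymptotic normality of the rearranged kernel regression estimator without strict monotonicity

Claude

*Autonomous unpublished manuscript*

## Abstract

Dette, Neumeyer and Pilz proved that a smoothed rearrangement of the Nadaraya-Watson estimator is asymptotically normal if the regression function is strictly increasing and has a positive derivative at the point of interest. In this paper both restrictions are removed. We use nonnegative kernels (unimodal in the rearrangement step) and bandwidths satisfying $nh_r^3\to\infty$, $nh_r^5=O(1)$ and $0\le h_d=O(h_r)$. After deterministic centering and scaling, the estimator is shown to be asymptotically normal at every interior point, for every nondecreasing regression function whose second derivative has modulus of continuity $o(\log^{-2}(1/\delta))$. This includes zeros of the derivative of any order, end points of flat parts and accumulation points of flat parts. Under the bandwidth conditions of the original paper, continuity of the second derivative suffices. In general the logarithmic condition cannot be relaxed from $o$ to $O$, as we show by a counterexample. At zeros of the derivative the fluctuations are of smaller order than those of the unconstrained estimator, and we determine their rate in two examples.

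AMS Subject Classification: 62G08, 62G20, 60F05

Keywords and Phrases: monotone rearrangement, order restricted inference, Nadaraya-Watson estimator, vanishing derivative, flat regions

## 1 Introduction

In many regression problems the response is known not to decrease with the explanatory variable. Estimates which respect this constraint can be obtained by least squares [Brunk (1955)], by combining isotonization with smoothing [Mammen (1991)] or by reweighting a kernel estimate [Hall and Huang (2001)]. Dette, Neumeyer and Pilz (2003, 2006) proposed to evaluate an unconstrained estimate $\hat m$ on a grid and to invert a smoothed distribution function of these values. Their main theorem states that the resulting estimate $\hat m_I(t)$ is asymptotically normal if the regression function $m$ is strictly increasing and $m'(t)>0$. Monotonicity does not imply these hypotheses. They fail for curves with a threshold or a saturation level, and also at one of the points used in the simulation study of that paper.

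The method has since been studied by many authors [see Neumeyer (2007) for uniform consistency and Birke and Dette (2008) for weaker smoothness assumptions]. Chernozhukov, Fernández-Val and Galichon (2009, 2010) showed that rearranging does not increase the $L^p$-error and developed a delta method at regular values. Luo and Wu (2023) constructed confidence bands for strictly increasing trends.

Three papers are closest to our problem. Anevski and Fougères (2019) obtained limits which are rearrangements of a random process with drift, also for vanishing derivatives. Their scheme is built for the case where the preliminary and the rearranged estimate have the same rate, and it does not cover flat parts. Dette and Wu (2019) proved asymptotic normality of the smoothed measure of a level set if the level is attained at finitely many points of finite order. Recently, Dette, Kroll and Volgushev (2026) showed that the rearranged histogram of a uniform sample is asymptotically normal at the rate $\sqrt n$ after an additional deterministic centering, and remarked that similar results can be expected for kernel estimates. Each of these results concerns a prescribed shape of the target.

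In the present paper no local shape is prescribed. For the kernels and bandwidths of Section 2 we prove that $\hat m_I(t)$ is asymptotically normal for every nondecreasing $m\in C^2[0,1]$ and every $t\in(0,1)$, under a single condition which links the bandwidths to the modulus of continuity of $m''$. The condition always holds for the bandwidths required by Dette, Neumeyer and Pilz (2003). It holds for all our bandwidths if the modulus is $o(\log^{-2}(1/\delta))$, and the theorem becomes false if $o$ is replaced by $O$.

The result can be explained heuristically as follows. Let $h_r$ be the bandwidth of $\hat m$ and $s=(nh_r)^{-1/2}$ the order of its standard deviation. If $m'(t)=0$, then $m$ stays within $s$ of $m(t)$ on an interval much longer than $h_r$. Thus $\hat m_I(t)$ is a quantile of many almost independent values, and it cannot be linearized in $\hat m-m$. Distant parts of the curve, lying as much as $s\sqrt{\log n}$ above or below, still contribute to this quantile through rare excursions. Their contribution changes by a constant factor when the level moves by $s/\sqrt{\log n}$. The limit is normal if the quantile fluctuates on a smaller scale than this, which is what our condition guarantees.

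In Section 2 we describe the estimate and construct the centering and scaling from a Gaussian counterpart. The centering extends the one used by Dette, Kroll and Volgushev (2026) for a constant target. Section 3 contains the limit theorems and the counterexample, and Section 4 gives explicit rates. All proofs are in the appendix. They combine Berry-Esseen bounds with a decomposition into one-dependent blocks, a technique which Mason and Polonik (2009) used for level sets of density estimates.

## 2 The estimate and its Gaussian counterpart

Let $(X_j,\varepsilon_j)$, $j=1,\dots,n$, be i.i.d. and

$$Y_j=m(X_j)+\sigma(X_j)\varepsilon_j. \tag{2.1}$$

The following assumptions are in force throughout the paper.

**(M)** The design density $f$ is positive and continuously differentiable on its support $[0,1]$, and $\sigma$ is positive and continuous. The errors satisfy $E[\varepsilon_1|X_1]=0$ and $E[\varepsilon_1^2|X_1]=1$, and $E[|\varepsilon_1|^3|X_1]$ is bounded. The function $m$ is nondecreasing and twice continuously differentiable on $[0,1]$.

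**(K)** $K_r$ and $K_d$ are symmetric probability densities vanishing outside $[-1,1]$. The kernel $K_r$ has bounded variation. The kernel $K_d$ is bounded and nonincreasing on $[0,\infty)$.

**(B)** The bandwidths and the grid size $N$ satisfy $nh_r^3\to\infty$, $nh_r^5=O(1)$, $0\le h_d=O(h_r)$ and $n=O(N)$.

Assumption (B) follows from the conditions of Dette, Neumeyer and Pilz (2003), who in addition bound $h_d$ from below. Unlike these authors we require $K_r\ge0$ and a unimodal $K_d$. We need neither derivatives of $K_d$ nor a boundary correction.

Let

$$\hat m(x)=\sum_{j=1}^n w_j(x)Y_j,\qquad w_j(x)=\frac{K_r((X_j-x)/h_r)}{\sum_{l=1}^nK_r((X_l-x)/h_r)}, \tag{2.2}$$

with $0/0=0$. Let $U$ have density $K_d$ and put $H(z)=P(h_dU\le z)$. The monotone estimate is defined by

$$\hat m_I^{-1}(y)=\frac1N\sum_{i=1}^NH\Big(y-\hat m\Big(\frac iN\Big)\Big),\qquad \hat m_I(t)=\inf\{y:\hat m_I^{-1}(y)\ge t\}. \tag{2.3}$$

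For $h_d=0$ it just sorts the values $\hat m(i/N)$. Since $|U|\le1$, replacing $h_d$ by $0$ changes $\hat m_I(t)$ by at most $h_d$.

To define the normalization, put $f_n(x)=\int_0^1K_r((u-x)/h_r)f(u)\,du$ and

$$\bar m(x)=\frac1{f_n(x)}\int_0^1K_r\Big(\frac{u-x}{h_r}\Big)m(u)f(u)\,du.$$

With a standard Brownian motion $W$, the Gaussian counterparts of $\hat m$ and $\hat m_I^{-1}$ are

$$M_n(x)=\bar m(x)+\frac1{\sqrt n f_n(x)}\int_0^1K_r\Big(\frac{u-x}{h_r}\Big)\sigma(u)\sqrt{f(u)}\,dW(u), \tag{2.4}$$

$$\Psi_n(y)=\frac1N\sum_{i=1}^NH\Big(y-M_n\Big(\frac iN\Big)\Big). \tag{2.5}$$

The function $G_n(y)=E\Psi_n(y)$ is a smooth distribution function with positive derivative. For fixed $t\in(0,1)$ we define the deterministic sequences

$$y_n=G_n^{-1}(t),\qquad v_n^2=\operatorname{Var}\Psi_n(y_n),\qquad \tau_n=\frac{v_n}{G_n'(y_n)}. \tag{2.6}$$

Finally, let $\omega(\delta)=\sup_{|x-x'|\le\delta}|m''(x)-m''(x')|$. The condition mentioned in the introduction is

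$$\frac{h_r^2\,\omega(h_r^{1/3})\,\log^2n}{h_d+(nh_r)^{-1/2}}=o(1). \tag{2.7}$$

It is discussed in Section 3.2. Our first result gives the size of the quantities in (2.6).

**Lemma 2.1.** *If (2.7) holds, $t\in(0,1)$ and $m'(t)=0$, then*

$$y_n-m(t)=O\Big(h_d+\sqrt{\frac{\log n}{nh_r}}\Big),\qquad \Big(n\int_0^1\frac f{\sigma^2}\Big)^{-1}\le\tau_n^2=o\Big(\frac1{nh_r\log n}\Big).$$

## 3 Main results – asymptotic behaviour at an arbitrary point

### 3.1 Asymptotic normality

The main theorem treats the zeros of $m'$. It makes no assumption about the structure of this set or about the order to which $m'$ vanishes.

**Theorem 3.1.** *Assume (M), (K), (B) and (2.7). For every $t\in(0,1)$ with $m'(t)=0$,*

$$\frac{\hat m_I^{-1}(y_n)-t}{v_n}\overset{\mathcal D}{\Rightarrow}\mathcal N(0,1)\qquad\text{and}\qquad\frac{\hat m_I(t)-y_n}{\tau_n}\overset{\mathcal D}{\Rightarrow}\mathcal N(0,1).$$

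At the remaining points the limit has the form found by Dette, Neumeyer and Pilz (2003). We include a proof because we allow flat parts elsewhere and arbitrarily small $h_d$. Write

$$\kappa_2(K)=\frac12\int u^2K(u)\,du,\qquad b(t)=\kappa_2(K_r)\Big(m''+\frac{2m'f'}f\Big)(t),$$

$$\mu_K^2(\gamma)=\int\Big(\int K_r(u+\gamma v)K_d(v)\,dv\Big)^2du.$$

**Theorem 3.2.** *Assume (M), (K) and (B), and let $t\in(0,1)$ satisfy $m'(t)>0$. Put $\gamma_n=h_d/(m'(t)h_r)$ and $b_n=b(t)h_r^2+\kappa_2(K_d)h_d^2m''(t)/m'(t)^2$. Then*

$$\frac{\sqrt{nh_rf(t)}}{\sigma(t)\mu_K(\gamma_n)}\big(\hat m_I(t)-m(t)-b_n\big)\overset{\mathcal D}{\Rightarrow}\mathcal N(0,1).$$

Together the two theorems also identify the points at which the monotone and the unconstrained estimate are first order equivalent.

**Corollary 3.3.** *Assume (M), (K), (B) and (2.7). Then for every $t\in(0,1)$ the estimate $\hat m_I(t)$ is asymptotically normal after deterministic centering and scaling. If in addition $h_d=o(h_r)$, then*

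$$\sqrt{nh_r}\,\big(\hat m_I(t)-\hat m(t)\big)\overset{P}{\to}0\quad\text{if and only if}\quad m'(t)>0.$$

These statements are for fixed $m$ and $t$. The sequences $y_n$ and $\tau_n$ depend on $m$, $f$ and $\sigma$, so Theorem 3.1 does not by itself yield a confidence interval for $m(t)$.

### 3.2 Bandwidths and smoothness

Under (B) we have $h_r^2=O((nh_r)^{-1/2})$. Hence each of the following conditions implies (2.7):

1. $\omega(\delta)=o(\log^{-2}(1/\delta))$, which holds for instance if $m''$ is Hölder continuous;
2. $nh_r^5\log^4n=O(1)$;
3. $h_r^2\log^2n=O(h_d)$.

The third condition follows from $\log h_r^{-1}=o(nh_rh_d^3)$, which is assumption (3.2) of Dette, Neumeyer and Pilz (2003). For their bandwidths, strict monotonicity and positivity of the derivative can therefore be dropped without any additional smoothness. For the smaller bandwidths $h_d=h_r^2$ and $h_d=h_r^3$, which they recommend in practice, the first condition is sufficient. The next result shows that $o$ cannot be replaced by $O$ in this condition or in (2.7).

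**Theorem 3.4.** *Let the design be uniform, let $\sigma$ be constant, and let the errors and kernels be as in (M) and (K). Take $h_r=n^{-1/5}$, $n=O(N)$ and $h_d=o(n^{-1/2})$, for example $h_d=h_r^3$. There is a nondecreasing $m\in C^2[0,1]$ with*

$$\omega(\delta)=O(\log^{-2}(1/\delta))$$

*for which no deterministic centering and scaling makes $\hat m_I(1/2)$ converge in distribution to $\mathcal N(0,1)$.*

## 4 Explicit rates in two examples

We now evaluate (2.6) at a stationary point of finite order and at the end point of a flat part. Let the design be uniform and $\sigma$ constant. For $\alpha>2$ and $\beta>0$ put

$$\varsigma_n^2=\frac{\sigma^2\int K_r^2}{nh_r},\qquad L_n=\Big(\frac{\varsigma_n}\beta\Big)^{1/\alpha},\qquad \rho(u)=\frac{\int K_r(z)K_r(z+u)\,dz}{\int K_r^2}.$$

**Corollary 4.1.** *In this setting assume (M), (K), (B) and $h_d=o(n^{-1/2})$, and let $t=1/2$.*

*(1) If $m(x)=m(t)+\beta\operatorname{sgn}(x-t)|x-t|^\alpha$, then*

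$$\sqrt{nL_n}\,\big(\hat m_I(t)-m(t)\big)\overset{\mathcal D}{\Rightarrow}\mathcal N(0,\sigma^2V_\alpha),$$

*where*

$$V_\alpha=\frac{\int K_r^2}{2^{1+1/\alpha}\,\Gamma(1+\frac1{2\alpha})}\int_{-2}^2\int_0^{\rho(u)}\frac{(1+r)^{1/(2\alpha)}}{\sqrt{1-r^2}}\,dr\,du.$$

*(2) If $m(x)=\beta\max(x-t,0)^\alpha$, then $(\hat m_I(t)-y_n)/\tau_n\overset{\mathcal D}{\Rightarrow}\mathcal N(0,1)$, where the sequences (2.6), computed with $h_d=0$, satisfy*

$$y_n\sim\varsigma_n\sqrt{\frac{\log(nh_r)}\alpha},\qquad \tau_n^2\asymp\frac1{nL_n(\log n)^{(3\alpha+1)/(2\alpha)}}.$$

For illustration let $h_r\asymp n^{-1/5}$, so that $\hat m(t)$ converges at the rate $n^{2/5}$. Part (1) covers the function $m(x)=\frac12(2x-1)^3+\frac12$ of Dette, Neumeyer and Pilz (2003) and gives the faster rate $n^{13/30}$ at $t=1/2$. This is in line with the variance reduction which they report at that point for a local linear first step [see their Table 4.1].

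In part (2) the fluctuations are even smaller, but the centering is of order $n^{-2/5}\sqrt{\log n}$. The logarithm in the first bound of Lemma 2.1 is therefore needed. At such a point rearranging makes the pointwise rate worse, although it cannot increase the $L^p$-error.

## 5 Appendix: proofs

Throughout this section we write

$$h=h_r,\quad s=(nh)^{-1/2},\quad R=\sqrt{\log n},\quad a=s+h_d,\quad \Delta=sR+h_d,\quad F_n=\hat m_I^{-1}.$$

Note that $1/n=hs^2$ and $a\le\Delta\le Ra$. By (B) we have $h=O(n^{-1/5})$, $h^2=O(s)$, $s=o(h)$ and $1/N=o(h^2)$. Let $\nu$ be the uniform distribution on $\{1/N,\dots,1\}$, so that $\nu(I)=|I|+O(1/N)$ for intervals $I\subset[0,1]$.

Positive constants $c,C$ do not depend on $n$ or $x$, and inequalities are asserted for large $n$. The symbol $E_U$ denotes integration over $U$ only, and a subscript $X$ denotes conditioning on the design. We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and $Z$ for a standard normal variable independent of $U$.

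We use the following known results. In the first three, $S=\sum_j\zeta_j$ is a finite sum of centered terms, $\mathcal L=\sum_jE|\zeta_j|^3$, and $C$ is an absolute constant.

* **(R1)** If the $\zeta_j$ are independent and $\operatorname{Var}S=1$, then $|P(S\le z)-\Phi(z)|\le C\mathcal L(1+|z|)^{-3}$ [Bikelis (1966)].
* **(R2)** If the $\zeta_j\in\mathbb R^2$ are independent and $S$ has identity covariance, then $P(S\in A)$ differs from the standard Gaussian measure of $A$ by at most $C\mathcal L$, for every convex set $A$ [Bentkus (2005)].
* **(R3)** If the $\zeta_j$ are one-dependent and $\operatorname{Var}S=1$, then $|P(S\le z)-\Phi(z)|\le C\mathcal L$ [Shergin (1980), Chen and Shao (2004)].
* **(R4)** The derivative of the standardized bivariate normal distribution function with respect to the correlation is the corresponding density [Plackett (1954)].

We begin with some inequalities for the Gaussian model. If $T_x$ and $T_{x'}$ are independent for $|x-x'|>2h$, then

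$$\operatorname{Var}\int T_x\,d\nu\le Ch\int\operatorname{Var}T_x\,d\nu. \tag{A.1}$$

This applies to functions of $M_n(x)$. We have $\sigma_n^2(x):=\operatorname{Var}M_n(x)\asymp s^2$ uniformly on $[0,1]$, and $\bar m(x)$ is an average of values of $m$ on $[x-h,x+h]\cap[0,1]$. Let $p_x$ be the density of $\xi_x=\sigma_n(x)Z+h_dU$. Then

$$G_n(y)=\int P(\xi_x\le y-\bar m(x))\,d\nu,\qquad G_n'(y)=\int p_x(y-\bar m(x))\,d\nu.$$

As a convolution of symmetric unimodal densities, $p_x$ is symmetric and unimodal. For $z,u\ge0$ we have $p_x(z+h_d+u)\le p_x(z+h_d)\exp(-u^2/(2\sigma_n^2(x)))$, because $z+h_d-h_dU\ge0$. Integration gives

$$P(\xi_x>z)\le Ca\,p_x(z)\qquad(z\ge0). \tag{A.2}$$

Moreover $p_x\le C/a$. Together with (A.2) this shows that there is a constant $\theta\in(0,1)$ such that

$$P(\xi_x>\theta a)\ge\tfrac14,\qquad p_x(z)\ge c/a\quad\text{for }|z|\le\theta a. \tag{A.3}$$

Next,

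$$\operatorname{Var}H(y-M_n(x))\le Cs^2a^{-1}p_x(y-\bar m(x)). \tag{A.4}$$

For $h_d\ge s$ this follows from the Gaussian Poincaré inequality and $(H')^2\le CH'/h_d$. For $h_d<s$ write $H(y-M_n(x))=E_UI\{M_n(x)\le y-h_dU\}$ and use Jensen's inequality and $\Phi(1-\Phi)\le C\varphi$.

For a lower bound, let $A\subset[0,1]$ be an interval and $A^-=\{x\in[0,1]:[x-h,x+h]\cap[0,1]\subset A\}$. Put $\zeta=\int_A(\sqrt f/\sigma)\,dW$. The covariance of $M_n(x)$ and $\zeta$ is nonnegative, and it equals $n^{-1/2}$ for $x\in A^-$. Gaussian integration by parts gives

$$\operatorname{Cov}(H(y-M_n(x)),\zeta)=-p_x(y-\bar m(x))\operatorname{Cov}(M_n(x),\zeta).$$

By the Cauchy-Schwarz inequality,

$$v_n^2\ge\Big(\int_{A^-}p_x(y_n-\bar m(x))\,d\nu\Big)^2\Big/\Big(n\int_A\frac f{\sigma^2}\Big). \tag{A.5}$$

The smoothness of $m$ enters through the quantities

$$\omega_n=\omega(h^{1/3})+R^{-6},\qquad \ell=\sqrt{a/\omega_n},\qquad \lambda_n=\frac{\ell}{hR^2}.$$

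We have $\ell\ge\sqrt a$. Since $h^2=O(a)$, condition (2.7) is equivalent to $\lambda_n\to\infty$. The next lemma assumes less, because it is also needed for the counterexample.

**Lemma A.1.** *Let $m'(t)=0$ and $\liminf\lambda_n>0$. Then*

*(a) $|y_n-m(t)|\le C\Delta$;*

*(b) $G_n'(y_n)\ge c\ell/a$ and $\tau_n^2\le Cs^2/(\lambda_nR^2)$;*

*(c) $v_n^2\ge c\,hs^2a^{-2}\ell\sqrt{a/\Delta}$;*

*(d) for every fixed $B$, uniformly in $|u|\le Bs/R$,*

$$G_n'(y_n+u)/G_n'(y_n)=1+O(R|u|/s)+o(1).$$

**Proof of Lemma A.1.** The function $m'$ has an interior minimum at $t$, so $m''(t)=0$. Put $\delta=\sqrt{\Delta/\omega_n}$. Then $h=o(\ell)$ and $\ell\le\delta\le h^{1/3}$, and Taylor's formula gives

$$|m(x)-m(t)|\le\tfrac12\omega_n(x-t)^2\qquad(|x-t|\le h^{1/3}). \tag{A.6}$$

In particular $|\bar m(x)-m(t)|\le\theta a$ for $|x-t|\le\theta\ell$. We assume $y_n\ge m(t)$. In the other case left and right are interchanged.

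(a) If $y=m(t)+C\Delta$ with $C$ large, then $P(\xi_x>y-\bar m(x))\le1/n$ for all $x\le t+\theta\ell$. Hence $G_n(y)\ge t+\theta\ell-O(1/n)>t$.

(b) For $x\le t-h$ we have $\bar m(x)\le y_n$ and can apply (A.2). For $t<x\le t+\theta\ell$ we apply (A.3). This yields

$$t=G_n(y_n)\ge\nu([0,t-h])-CaG_n'(y_n)+\tfrac14\nu((t,t+\theta\ell]),$$

and the first assertion follows from $h=o(\ell)$. By (A.1) and (A.4),

$$v_n^2\le Chs^2a^{-1}G_n'(y_n). \tag{A.7}$$

Therefore $\tau_n^2\le Chs^2/\ell$, which is the second assertion.

(c) Suppose first that $y_n\ge m(1)$. Then (A.2) applies for every $x$ and gives $1-t\le CaG_n'(y_n)$. Thus (A.5) with $A=[0,1]$ yields $v_n^2\ge chs^2/a^2$, which is more than required.

Otherwise $y_n=m(x^*)$ for some $x^*\in[0,1]$. By (a) and (A.6), for $C$ large the interval $J=\{x:|m(x)-m(t)|\le C\Delta\}$ contains both $[t-\delta,t+\delta]$ and $\{x:|m(x)-y_n|\le a\}$. Any $x\in J$ lies in a subinterval of $J$ of length $\delta$. On this subinterval the quadratic Taylor polynomial $Q$ of $m$ at $x$ satisfies $|Q-m|\le\omega_n\delta^2=\Delta$, and so $|Q-m(t)|\le C\Delta$. Markov's inequality for the derivative of a polynomial now gives

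$$m'(x)=Q'(x)\le C\Delta/\delta\qquad(x\in J).$$

Put $\ell_*=a\delta/\Delta=\ell\sqrt{a/\Delta}$. It follows that $|m-y_n|\le\theta a$ on an interval $A\subset[0,1]$ of length $c\ell_*$ containing $x^*$. Since $\ell_*\ge\ell/\sqrt R$, we have $h=o(\ell_*)$. Hence (A.3) and (A.5) give $v_n^2\ge c\ell_*/(na^2)$, as claimed.

(d) Let $u'=O(1/R)$. If $|z|\le2R$, then $|\varphi(z+u')-\varphi(z)|\le CR|u'|\varphi(z)$. If $|z|>2R$, both $\varphi(z)$ and $\varphi(z+u')$ are at most $1/n$. Since $p_x(z)=\sigma_n^{-1}(x)E_U\varphi((z-h_dU)/\sigma_n(x))$, we obtain

$$|G_n'(y_n+u)-G_n'(y_n)|\le C\frac{R|u|}sG_n'(y_n)+\frac C{ns}.$$

Finally $ns\to\infty$, and $G_n'(y_n)\ge c$ by (b). □

**Proof of Lemma 2.1.** The upper bounds are contained in Lemma A.1 (a) and (b). The lower bound is (A.5) with $A=[0,1]$. □

For the proof of Theorem 3.1 we compare the conditional distributions of $\hat m$ with those of $M_n$. Put $\tilde m(x)=E_X\hat m(x)$ and $\eta(x)=|\tilde m(x)-\bar m(x)|/s$. Let $d(x)$ be the supremum distance between the conditional distribution function of $\hat m(x)$ and the distribution function of $M_n(x)$. Define $d(x,x')$ in the same way for the pairs of values at $x$ and $x'$.

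**Lemma A.2.** *There are events $\Omega_n$, determined by the design, with $P(\Omega_n)\to1$, on which the following statements hold uniformly in $x,x'\in[0,1]$.*

*(a) $n^{-1}\sum_jK_r((X_j-x)/h)=f_n(x)(1+O(sR))$, $\max_jw_j(x)\le Cs^2$, $\eta(x)\le ChR$ and*

$$\operatorname{Cov}_X(\hat m(x),\hat m(x'))=\operatorname{Cov}(M_n(x),M_n(x'))+O(s^3R).$$

*(b) $d(x)\le C(sR+\eta(x))$.*

*(c) There is a constant $C_0$ such that, if $x,x'\in[h,1-h]$ and $v=(x'-x)/h$ satisfies $C_0(h+sR)\le|v|\le2$, then*

$$d(x,x')\le C\big(sR/|v|+\eta(x)+\eta(x')\big).$$

*Moreover, $\int\eta\,d\nu=O_p(h)$.*

**Proof of Lemma A.2.** Let $\Omega_n$ be the event that

$$\Big|\frac1n\sum_jg(X_j)I\{X_j\in I\}-\int_Igf\Big|\le ChsR$$

for $g\in\{1,\sigma^2\}$ and all intervals $I\subset[0,1]$ of length at most $4h$. If $C$ is large, then $P(\Omega_n)\to1$. This follows from Bernstein's inequality for the $O(n^2)$ intervals with end points in $n^{-1}\mathbb Z$, and from monotonicity in $I$.

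A function $\psi$ of bounded variation is a difference of monotone functions, whose level sets are intervals. If $\psi$ vanishes outside an interval of length $2h$, the same bound therefore holds on $\Omega_n$ with $\psi$ in place of the indicator, up to a factor proportional to the total variation of $\psi$.

(a) Apply this to $K_r((\cdot-x)/h)$, to products of two such functions, and to

$$\psi(u)=K_r((u-x)/h)(m(u)-\bar m(x))I_{[0,1]}(u).$$

The last function has total variation $O(h)$ and satisfies $\int\psi f=0$. This proves (a). Furthermore $E(n^{-1}\sum_j\psi(X_j))^2\le Ch^3/n=Ch^4s^2$, so that $E[\eta(x)I_{\Omega_n}]\le Ch$. This proves the final assertion of the lemma. Replacing $m$ by the identity, and using the symmetry of $K_r$, we also obtain on $\Omega_n$

$$\sum_jw_j(x)X_j=x+O(h^2+hsR)\qquad(h\le x\le1-h). \tag{A.8}$$

(b) The Lyapunov ratio of $\hat m(x)-\tilde m(x)$ is $O(s)$. Apply (R1) and compare the two normal distributions by means of (a).

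(c) Let $\Sigma$ be the conditional covariance matrix of $(\hat m(x),\hat m(x'))$. For a unit vector $e=(e_1,e_2)$ put $c_j=e_1w_j(x)+e_2w_j(x')$. By (A.8),

$$\sum_jc_j=e_1+e_2,\qquad \sum_jc_j\frac{X_j-x}h=e_2v+O(h+sR).$$

Use the first identity if $|e_2|<1/2$ and the second otherwise. For $C_0$ large they give $\sum_j|c_j|\ge c|v|$. At most $Cnh$ of the $c_j$ are nonzero, and hence

$$e^T\Sigma e\ge c\sum_jc_j^2\ge cs^2v^2. \tag{A.9}$$

The vectors $k_j=\Sigma^{-1/2}\sigma(X_j)(w_j(x),w_j(x'))^T$ therefore satisfy $|k_j|\le Cs/|v|$ and $\sum_j|k_j|^2=2$. By (R2), the conditional distribution function of the pair is within $Cs/|v|$ of the normal one with the same mean and covariance.

Now change the means and variances of this normal law to those of $M_n$, keeping the correlation $\tilde\rho$ fixed. The distribution function changes by at most the sum of the changes of its marginals, that is, by $O(sR+\eta(x)+\eta(x'))$. Finally change $\tilde\rho$ to the correlation $\rho_n$ of $M_n(x)$ and $M_n(x')$. Both correlations lie in $[0,1]$, they differ by $O(sR)$, and $1-\tilde\rho\ge cv^2$ by (A.9). By (R4) this last change is at most

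$$\Big|\int_{\tilde\rho}^{\rho_n}\frac{dr}{\sqrt{1-r}}\Big|\le\frac{2|\rho_n-\tilde\rho|}{\sqrt{1-\tilde\rho}}\le\frac{CsR}{|v|}.\qquad\square$$

**Lemma A.3.** *Let $m'(t)=0$, $\liminf\lambda_n>0$ and $\lambda_n(\Delta/a)^{3/2}\to\infty$. Then for every deterministic sequence $z_n=y_n+O(\tau_n)$ we have $(F_n(z_n)-G_n(z_n))/v_n\overset{\mathcal D}{\Rightarrow}\mathcal N(0,1)$ and*

$$P(\hat m_I(t)\le z_n)=\Phi\Big(\frac{G_n(z_n)-t}{v_n}\Big)+o(1). \tag{A.10}$$

**Proof of Lemma A.3.** Put $q=sR/\Delta$, and note that $s/a\le q$ and $\min(1,sR/h_d)\le2q$. Lemma A.1 (c) can be written as

$$v_n^2\ge c\,hq^2\ell R^{-2}(\Delta/a)^{3/2}=c\,h^2q^2\lambda_n(\Delta/a)^{3/2}.$$

Since $\ell\ge\sqrt s$, we also have $v_n^2\ge chq^2\sqrt s/R^2$. Consequently

$$hq^2(h+sR^3)=o(v_n^2),\qquad q(h+sR)=o(v_n), \tag{A.11}$$

where the second relation follows from the first and $s\le h$. We work on $\Omega_n$.

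*Step 1: change of level.* By Lemma A.1 (b) and (d), $z_n-y_n=O(s/R)$ and $G_n(z_n)-G_n(y_n)=O(v_n)$. The differences $H(z_n-M_n(x))-H(y_n-M_n(x))$ all have the same sign and are bounded in absolute value by $Cs/a\le Cq$. Thus (A.1) gives

$$\operatorname{Var}(\Psi_n(z_n)-\Psi_n(y_n))\le Chq\,|G_n(z_n)-G_n(y_n)|=o(v_n^2).$$

Hence $\operatorname{Var}\Psi_n(z_n)\sim v_n^2$.

*Step 2: truncation.* Choose a constant $B\ge1$ with $Bs\ge3\sup_x\sigma_n(x)$. Let $\pi_x$ be the projection onto the interval $I_x=[\bar m(x)-BsR,\bar m(x)+BsR]$, and define

$$T_x=H(z_n-\pi_x(\hat m(x))),\qquad T_x^*=H(z_n-\pi_x(M_n(x))).$$

Put $T=\int T_x\,d\nu$ and $T^*=\int T_x^*\,d\nu$. Since $K_d$ is bounded,

$$P(z_n-h_dU\in I_x)\le Cq. \tag{A.12}$$

In particular $T_x$ takes values in a deterministic interval of length at most $Cq$. For the same reason,

$$|H(z_n-u)-H(z_n-\pi_x(u))|\le Cq\,\frac{|u-\bar m(x)|}{sR}\,I\{u\notin I_x\}.$$

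Let $S_x$ be the conditionally standardized version of $\hat m(x)$. By Lemma A.2 (a), the event $\hat m(x)\notin I_x$ implies $|S_x|>2R$ and $|\hat m(x)-\bar m(x)|\le Cs|S_x|$. By (R1),

$$P_X(|S_x|>z)\le2(1-\Phi(z))+Csz^{-3}\qquad(z>0),$$

and so $E_X[|S_x|I\{|S_x|>2R\}]\le Cs$. Therefore

$$F_n(z_n)-T=O_p(qs)=o_p(v_n). \tag{A.13}$$

Similarly $E(\Psi_n(z_n)-T^*)^2\le Cq^2E[Z^2I\{|Z|>2R\}]\le Cq^2s^2$. With Step 1 we obtain

$$ET^*=G_n(z_n)+o(v_n),\qquad \operatorname{Var}T^*\sim v_n^2. \tag{A.14}$$

*Step 3: comparison of moments.* Write $T_x=E_UI\{\pi_x(\hat m(x))\le z_n-h_dU\}$. If the threshold $z_n-h_dU$ lies outside $I_x$ or at its right end point, the indicator does not depend on the data. Otherwise it equals $I\{\hat m(x)\le z_n-h_dU\}$. The same holds for $T_x^*$. Using (A.12), with two independent copies of $U$ for the covariances, we find

$$|E_XT_x-ET_x^*|\le Cq\,d(x),$$

$$|\operatorname{Cov}_X(T_x,T_{x'})-\operatorname{Cov}(T_x^*,T_{x'}^*)|\le Cq^2d(x,x').$$

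The first bound, Lemma A.2 and (A.11) give

$$E_XT-ET^*=O_p(q(h+sR))=o_p(v_n). \tag{A.15}$$

Both covariances vanish for $|x-x'|>2h$. Among the other pairs, those not covered by Lemma A.2 (c) have $\nu\otimes\nu$-measure $O(h(h+sR))$, and for them we use $d(x,x')\le1$. The integral of $d(x,x')$ over the remaining pairs is at most $Ch(sR\log n+\int\eta\,d\nu)$. Hence

$$\operatorname{Var}_XT-\operatorname{Var}T^*=O_p(hq^2(h+sR^3))=o_p(v_n^2). \tag{A.16}$$

*Step 4: blocks.* Let $\zeta_k$ be the integral of $T_x-E_XT_x$ with respect to $\nu$ over $(2(k-1)h,2kh]$. Given the design, these variables are one-dependent and bounded by $Chq$. Because $K_r\ge0$, each of them is a nonincreasing function of the conditionally independent errors. Such functions are nonnegatively correlated by Harris' inequality, so that $\sum_kE_X\zeta_k^2\le\operatorname{Var}_XT$. It follows that

$$\frac{\sum_kE_X|\zeta_k|^3}{(\operatorname{Var}_XT)^{3/2}}\le\frac{Chq}{(\operatorname{Var}_XT)^{1/2}}=o_p(1).$$

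By (R3) and dominated convergence, $(T-E_XT)/(\operatorname{Var}_XT)^{1/2}$ is asymptotically standard normal. The first assertion now follows from (A.13)–(A.16).

Since $F_n$ is right continuous, $\hat m_I(t)\le z_n$ is equivalent to $F_n(z_n)\ge t$. This gives (A.10). □

**Proof of Theorem 3.1.** Here $\lambda_n\to\infty$, so Lemma A.3 applies. The choice $z_n=y_n$ gives the first assertion. By Lemma A.1 (b) we have $\tau_n=o(s/R)$, and part (d) of that lemma yields, for each fixed $u$,

$$G_n(y_n+u\tau_n)-t=u\tau_nG_n'(y_n)(1+o(1))=uv_n(1+o(1)).$$

The second assertion follows from (A.10). □

**Proof of Theorem 3.2.** The argument is a local version of the linearization of Chernozhukov, Fernández-Val and Galichon (2010). Put $e_n=\hat m-m$ and

$$Z_n(v)=\frac s{f(t)}\sum_jK_r\Big(\frac{X_j-t}h-v\Big)\sigma(X_j)\varepsilon_j.$$

Fix $M>0$. Given the design, the partial sum process

$$u\mapsto s\sum_jI\{-M-2\le(X_j-t)/h\le u\}\,\sigma(X_j)\varepsilon_j,\qquad|u|\le M+2,$$

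has independent increments. On $\Omega_n$ it satisfies Lyapunov's condition and its variance function converges to a linear function. By the invariance principle it converges to a multiple of Brownian motion. Since $K_r$ has bounded variation, summation by parts shows that $Z_n$ is uniformly bounded in probability and asymptotically equicontinuous on $[-M,M]$. Lemma A.2 (a) and a Taylor expansion of $\bar m$ now give

$$\sup_{|v|\le M}|e_n(t+hv)-b(t)h^2-sZ_n(v)|=o_p(s). \tag{A.17}$$

This step does not use $m'(t)>0$.

Choose $C_1$ with $h+h_d\le C_1h$, and consider levels $y$ with $|y-m(t)|\le C_1h$. Monotonicity and $m'(t)>0$ give $|m(x)-m(t)|\ge c_1|x-t|$ on all of $[0,1]$ for some $c_1>0$. On $\Omega_n$ we also have $|\tilde m-m|\le Ch$. If $M$ is large and $|x-t|>Mh$, then $\hat m(x)-y$ therefore has the sign of $x-t$ for all these levels, unless $|\hat m(x)-\tilde m(x)|\ge c_1|x-t|/2$. By Chebyshev's inequality the exceptional points have $\nu$-measure $O_p(s^2/h)=o_p(s)$.

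Let $x_y$ be the solution of $m(x)=y$. For $M$ large it satisfies $|x_y-t|\le Mh/2$. If $|x-t|\le Mh$, then

$$\hat m(x)-y=m'(t)(x-x_y)(1+o(1))+e_n(x).$$

By (A.17) this has the sign of $x-x_y$ outside a neighbourhood of $x_y$ of radius $O_p(s)=o_p(h)$. Inside that neighbourhood $e_n(x)=e_n(x_y)+o_p(s)$. Thus, uniformly over the levels considered,

$$\nu(\{x:\hat m(x)\le y\})=x_y-\frac{e_n(x_y)}{m'(t)}+o_p(s).$$

Now take $y=m(t)+su-h_dU$ with $u$ in a bounded set. Then

$$x_y=t+\frac{su-h_dU}{m'(t)}-\frac{m''(t)}{2m'(t)^3}h_d^2U^2+o(s).$$

Integrating over $U$ and using (A.17), we obtain uniformly in $u$

$$m'(t)\{F_n(m(t)+su)-t\}=su-b_n-sE_UZ_n(\gamma_nU)+o_p(s).$$

Since $b_n=O(s)$ and $F_n$ is monotone,

$$\hat m_I(t)=m(t)+b_n+sE_UZ_n(\gamma_nU)+o_p(s). \tag{A.18}$$

The variable $E_UZ_n(\gamma_nU)$ is a sum of independent centered terms with total variance $\sigma^2(t)\mu_K^2(\gamma_n)/f(t)+o(1)$. This is bounded away from zero because $\gamma_n$ is bounded. The Lyapunov ratio is $O(s)$, and the assertion follows. □

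**Proof of Corollary 3.3.** Only the equivalence remains to be shown. If $m'(t)>0$ and $h_d=o(h)$, then (A.17) and (A.18) give $\hat m_I(t)-\hat m(t)=o_p(s)$. If $m'(t)=0$, then $\hat m_I(t)=y_n+o_p(s)$ by Theorem 3.1 and Lemma 2.1, while $(\hat m(t)-m(t))/s$ has a nondegenerate normal limit by (A.17). As $y_n$ is deterministic, the difference cannot be $o_p(s)$. □

**Proof of Theorem 3.4.** We shall find a nonnormal limit on the scale $s/R$ along a subsequence. Since $h_d=o(s/R)$, we may take $h_d=0$. By rescaling the data we may assume $\sigma^2\int K_r^2=1$. Then $\sigma_n(x)=s=h^2$ on $[h,1-h]$. Put $t=1/2$ and $\kappa_0=\sqrt{2/5}$.

*Construction of $m$.* Let $\chi$ be a smooth function which equals $1$ on $(-\infty,-1]$, is strictly decreasing on $[-1,1]$ and satisfies $\chi(u)+\chi(-u)=1$. For $r\ge2$ let $\psi_r$ be the odd smooth function with

$$\psi_r'(v)=\chi(v-r-2)-\chi(v-2)\qquad(v\ge0).$$

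It is nondecreasing, vanishes on $[0,1]$, is positive on $(1,\infty)$ and equals $r$ on $[r+3,\infty)$. It satisfies $\psi_r(v)\ge v-3$ on $[0,r+3]$, and its first three derivatives are bounded uniformly in $r$. On every compact set it coincides for large $r$ with a fixed function $\psi_\infty$.

Start with $n_0=1$ and $D_0=1/4$. Given $n_k$, put $s_k=n_k^{-2/5}$ and $D_k=n_k^{-1/5}\log n_k$, and define $r_k>0$ and $m_k$ by

$$D_{k-1}\varphi(r_k)=D_k,\qquad m_k(x)=s_k\psi_{r_k}\Big(\frac{x-t}{D_k}\Big).$$

Choose $n_k>n_{k-1}$ inductively so large that $r_k\ge2$,

$$\Big|\frac{r_k}{\sqrt{\log n_k}}-\kappa_0\Big|\le\frac1k,\qquad (r_k+4)D_k\le\frac{D_{k-1}}k,\qquad r_ks_k\le\frac{2^{-k}}{n_{k-1}},$$

and, for $k\ge2$,

$$m_{k-1}\big(t+(1+1/k)D_{k-1}\big)\ge s_k\log n_k.$$

Let $m=\sum_km_k$. The functions $m_k'$ have disjoint supports, and

$$0\le m_k'\le s_k/D_k,\qquad|m_k''|\le C\log^{-2}(1/D_k),\qquad|m_k'''|\le CD_k^{-1}\log^{-2}(1/D_k).$$

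Thus the series converges in $C^2[0,1]$, $m$ is nondecreasing, and $m(t)=m'(t)=0$. Since $\delta\log^2(1/\delta)$ is increasing on $(0,e^{-2})$, for small $\delta$ we have

$$\omega(\delta)\le C\sup_k\frac{\min(1,\delta/D_k)}{\log^2(1/D_k)}\le\frac C{\log^2(1/\delta)}.$$

In particular $\liminf\lambda_n>0$. As $\Delta/a=R$, Lemma A.3 applies.

*The function $G_n$.* Let $n=n_k$, so that $D_k=hR^2$, and put $g=\bar m/s$. The terms $m_j$ with $j<k$ vanish for $|x-t|\le D_{k-1}$. The sum of the terms with $j>k$ is at most $1/n$ in absolute value. For bounded $u$ we split $sG_n'(su/R)$ into four parts. Away from the boundary its integrand is $\varphi(u/R-g(x))$.

* For $|x-t|\le(r_k+4)D_k$ we have $g(t+D_kv)=\psi_{r_k}(v)+o(1)$ uniformly. By dominated convergence this range contributes $D_k(A_0+o(1))$, where $A_0=\int\varphi(\psi_\infty(v))\,dv$.
* For $(r_k+4)D_k<|x-t|\le D_{k-1}-h$ we have $|g|=r_k+O(1/(ns))$. This range contributes
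$$(1+o(1))D_{k-1}\{\varphi(r_k-u/R)+\varphi(r_k+u/R)\}=D_k\{2\cosh(\kappa_0u)+o(1)\}.$$
* For $D_{k-1}-h<|x-t|\le(1+1/k)D_{k-1}+h$ we have $|g|\ge r_k$. This range contributes $O(D_{k-1}\varphi(r_k)/k)=o(D_k)$.
* For all other $x$ we have $|g|\ge\log n$. This range, which includes the boundary, contributes $O(\exp(-c\log^2n))=o(D_k)$.

Hence $sG_n'(su/R)/D_k\to A_0+2\cosh(\kappa_0u)$ locally uniformly. By symmetry about $t$ we have $G_n(0)=1/2+O(1/N)$, and so

$$\frac{G_n(su/R)-t}{hR}\to\Lambda(u):=A_0u+\frac2{\kappa_0}\sinh(\kappa_0u).$$

*The limit.* It follows that $y_n=o(s/R)$ and $G_n'(y_n)\asymp D_k/s$. Now (A.7), together with (A.5) for $A=[t-D_k,t+D_k]$, gives $v_n^2\asymp hD_k=h^2R^2$. Thus $\tau_n\asymp s/R$. Along a further subsequence $v_n/(hR)\to v_\infty\in(0,\infty)$, and (A.10) yields

$$P\big(R\,\hat m_I(t)/s\le u\big)\to\Phi(\Lambda(u)/v_\infty)\qquad(u\in\mathbb R).$$

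The right hand side is a continuous distribution function. It is not normal, because $\Lambda$ is not affine. By the convergence of types theorem no other normalization can give a standard normal limit. □

**Proof of Corollary 4.1.** In both cases $m''$ is Hölder continuous, so (2.7) holds. Since $\tau_n\ge cn^{-1/2}$ by Lemma 2.1, we may take $h_d=0$. Write $\varsigma=\varsigma_n$ and $L=L_n$. The ratio $h/L=O(s^{1/2-1/\alpha})$ tends to zero at a polynomial rate.

Intervals of length $O(h)$ contribute $O(h)$ to $G_n$ and $\varsigma G_n'$, and $O(h^2)$ to $v_n^2$. On $[h,1-h]$ the process $M_n$ has variance $\varsigma^2$ and correlation $\rho((x-x')/h)$. By (R4), for standard normal variables $Z,Z'$ with correlation $\rho\ge0$,

$$\mathcal C(z,\rho):=\operatorname{Cov}(I\{Z\le z\},I\{Z'\le z\})=\frac1{2\pi}\int_0^\rho\frac{e^{-z^2/(1+r)}}{\sqrt{1-r^2}}\,dr. \tag{A.19}$$

(1) The function $(\bar m(t+Lv)-m(t))/\varsigma$ converges locally uniformly to $\operatorname{sgn}(v)|v|^\alpha$. Its absolute value is at least $\max(|v|-1,0)^\alpha$. By dominated convergence,

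$$\varsigma G_n'(y)\sim L\int\varphi(|v|^\alpha)\,dv\qquad\text{whenever }y=m(t)+o(\varsigma).$$

Symmetry gives $G_n(m(t))=1/2+O(1/N)$. Therefore $y_n-m(t)=O(\varsigma/(NL))=o(n^{-1/2})$. A second application of dominated convergence gives

$$v_n^2\sim hL\int_{-2}^2\int\mathcal C(|v|^\alpha,\rho(u))\,dv\,du.$$

Now use (A.19) and

$$\int\exp\Big(-\frac{|v|^{2\alpha}}{1+r}\Big)dv=2\,\Gamma\Big(1+\frac1{2\alpha}\Big)(1+r)^{1/(2\alpha)}.$$

We obtain $nL\tau_n^2\to\sigma^2V_\alpha$, and Theorem 3.1 gives the assertion.

(2) Put $u_n=y_n/\varsigma$, so that $u_n=O(R)$ by Lemma 2.1. Since $\bar m(x)$ lies between $m(x-h)$ and $m(x+h)$, the equation $G_n(y_n)=1/2$ reads

$$\tfrac12(1-\Phi(u_n))=L\int_0^\infty\Phi(u_n-v^\alpha)\,dv+O(h).$$

The right hand side tends to zero. Hence $u_n\to\infty$ and $\varphi(u_n)\sim2Lu_n^{1+1/\alpha}$. This gives $u_n^2\sim2\log(1/L)\sim\alpha^{-1}\log(nh)$, which is the assertion about $y_n$. In the same way, because $\varphi$ has bounded variation,

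$$\varsigma G_n'(y_n)=\tfrac12\varphi(u_n)+L\int_0^\infty\varphi(u_n-v^\alpha)\,dv+O(h)\asymp Lu_n^{1+1/\alpha}, \tag{A.20}$$

where the second term is of order $Lu_n^{1/\alpha-1}$.

By (A.1) and (A.4), the part of $\Psi_n(y_n)$ coming from $x\notin[h,t-h]$ has variance $O(hLu_n^{1/\alpha-1})$. For the remaining part note that $1/(1+r)\ge1/2+(1-r)/4$ on $[0,1]$. Thus (A.19) gives

$$\mathcal C(u_n,\rho)\le Cu_n^{-1}\varphi(u_n)\exp\{-u_n^2(1-\rho)/8\}.$$

The function $\rho(\cdot)$ is the characteristic function of an absolutely continuous law, so $1-\rho(v)\ge cv^2$ on $[-2,2]$. This part therefore has variance $O(h\varphi(u_n)/u_n^2)=O(hLu_n^{1/\alpha-1})$.

Conversely, the interval $A=\{x:|m(x)-y_n|\le\varsigma\}$ has length of order $Lu_n^{1/\alpha-1}$, and (A.5) gives $v_n^2\ge ch|A|$. Hence $v_n^2\asymp hLu_n^{1/\alpha-1}$. With (A.20) we obtain $\tau_n^2\asymp(nL)^{-1}u_n^{-3-1/\alpha}$, and Theorem 3.1 completes the proof. □
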